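# Understanding Bayesian In-Context Learning as Cosine Kernel Regression: No Asymptotic Bias and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models can solve a task from a few demonstrations in their prompt. For pre-training on a mixture of hidden Markov models, Han et al. (2025) proposed that the Bayesian prediction on such a prompt is a kernel regression on the demonstrations. Their error bound, however, contains a term that does not decrease with the number $n$ of demonstrations. In this paper, we remove that term by changing the kernel to the cosine similarity of linearly transformed belief states. One such kernel has no asymptotic bias on any task of the mixture. With $d$ hidden states, its mean error for the task's label distribution is at most $3\sqrt{d/n}$, whatever the vocabulary, the input length and the tasks' input distributions. We then prove that no kernel does better in the worst case. For uniform task priors and delimiters that carry no task information, matching the Bayesian prediction within $\epsilon$ with probability $1-\delta$ takes $\Theta(d/(\epsilon^2\delta^2))$ demonstrations once $d\gtrsim\ln(1/\delta)$. Finally, we show that this condition on $d$ is needed, and that nonnegative kernels can require exponentially many demonstrations.

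## 1 Introduction

In-context learning (ICL) lets a large language model (LLM) predict the label of a test input from demonstrations, with its parameters unchanged (Brown et al., 2020). One explanation is that the model performs Bayesian inference over the tasks seen in pre-training (Xie et al., 2022). This describes what the model should output, but leaves open how a few attention layers could compute it.

Han et al. (2025) addressed this gap by comparing the Bayesian prediction with the kernel regression

$$
\hat{\mathbf y}(x)=\frac{\sum_{i=1}^n \mathbf e(y_i)K(x,x_i)}{\sum_{i=1}^n K(x,x_i)},\tag{1}
$$

where $\mathbf e(y)$ is a one-hot vector and $K$ is fixed by pre-training. For a mixture of hidden Markov models (HMMs) with $d$ states and $m$ tokens, their Theorem 1 uses $d^2$ features. It states that, with probability $1-\delta$, the $\ell_\infty$ distance between the two predictions is

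$$
\eta^2\epsilon_\theta+O\Big(\sqrt{\tfrac1n\ln\tfrac{4m}{\delta}}\Big).\tag{2}
$$

Here $\eta$ bounds the feature norms, and $\epsilon_\theta$ compares the inverse feature covariances of the test task and the corpus. The first term does not shrink with $n$, and their assumptions do not make it small.

In this work, we ask *whether one fixed kernel can reproduce Bayesian ICL on every task, and how many demonstrations this takes*.

In Section 4, we construct such a kernel from at most $d$ features. Under the assumptions of Han et al., it replaces (2) by $O(\sqrt{\ln(2/\delta)/n})$, in the Euclidean norm and for all test inputs at once. We also give bounds with explicit constants, and an alternative hypothesis under which tasks need no separation. In Section 5, we prove a lower bound for all kernels that matches our upper bound jointly in the number of states, the accuracy and the confidence. Proofs are in Appendix A.

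## 2 Related Work

### 2.1 In-Context Learning

The HMM formulation is due to Xie et al. (2022), and the closest result to ours is that of Han et al. (2025). Zhang et al. (2023) interpret ICL as Bayesian model averaging, and relate it asymptotically to attention in a Gaussian linear model. Wakayama & Suzuki (2025) approximate the Bayesian predictor by mean pooling with a nonlinear decoder, and prove exponential identification of the task type. Their tasks share one input distribution. In an HMM mixture each task has its own, which is the source of $\epsilon_\theta$ in (2).

### 2.2 Attention and Kernel Regression

Equation (1) is the estimator of Nadaraya (1964) and Watson (1964). Kim et al. (2024) and Ching et al. (2026) obtain minimax ICL rates over smoothness classes. Shen et al. (2026) construct Transformers for low-rank linear and anisotropic kernel estimators, again with a shared input distribution. These results do not cover a fixed kernel on an arbitrary HMM mixture, for which we know of no earlier improvement of (2).

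### 2.3 Projection Estimators

Our tools are classical. Estimating a regression function by a ratio of two series estimators is an old idea; see Greblicki & Pawlak (1985). Our normalization is the change of density of Lewis (1978), known in algorithms through Lewis weights (Cohen & Peng, 2015). The factor $\sqrt d$ arises as in Lewis's bound on projections. We control the posterior by fractional likelihood moments, as in Walker (2004). Bessel's inequality is a standard route to lower bounds for linear methods (Hsu, 2021), and we combine it with a code that hides the informative inputs.

## 3 Formulation

### 3.1 Preliminaries: Hidden Markov Models

There are $k$ tasks $\theta\in\Theta$, with prior probabilities $\pi_\theta>0$. Task $\theta$ is an HMM with states $\mathcal S_\theta$ and initial state $s_\theta$, over a finite vocabulary $\mathcal O$. Their disjoint union has $d$ states, a block-diagonal transition matrix $T$ and an emission matrix $B$. The initial distribution $p_{\text{pre}}$ gives mass $\pi_\theta$ to $s_\theta$.

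For an input $x=(o_1,\dots,o_l)$ of length $l$, let

$$
T_x=\prod_{t=1}^{l}\operatorname{diag}(B(\cdot,o_t))\,T,\qquad \alpha(x)=T_x^\top p_{\text{pre}}.
$$

Thus $\alpha_s(x)$ is the probability of emitting $x$ and then being in state $s$. Let $\mathcal X=\{x:\alpha(x)\ne0\}$. The *belief state* of $x\in\mathcal X$ is $b(x)=\alpha(x)/\|\alpha(x)\|_1$. Let $r\le d$ be the dimension of the span of the belief states.

Under task $\theta$, an input and the token $y$ after it have law

$$
P_\theta(x,y)=\pi_\theta^{-1}\sum_{s\in\mathcal S_\theta}\alpha_s(x)B(s,y).\tag{3}
$$

Write $p_\theta(x)$ for its input marginal and $f_\theta(x)=P_\theta(x,\cdot)/p_\theta(x)$ for its label distribution.

### 3.2 In-Context Learning

Fix a test task $\theta^\star$, abbreviated to $\star$ in subscripts. The demonstrations $z_i=(x_i,y_i)$ are i.i.d. from $P_\star$, and $x_{\text{test}}\sim p_\star$ is independent of them. For $p_\star(x)>0$, the Bayesian prediction is

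$$
\mathbf y^{B}(x)=P\big(Y\mid [x_1,y_1,o^{\text{delim}},\dots,x_n,y_n,o^{\text{delim}},x],\ p_{\text{pre}}\big).
$$

A *kernel* is any real function on $\mathcal X\times\mathcal X$. It may depend on the pre-training model but not on $\theta^\star$. We set $\hat{\mathbf y}=0$ when the denominator of (1) vanishes. Since a signed denominator can be close to zero, we measure errors in a truncated metric:

$$
\operatorname{dist}(a,a')=\min\{1,\|a-a'\|_2\},\qquad \operatorname{err}(x)=\operatorname{dist}\big(\hat{\mathbf y}(x),\mathbf y^B(x)\big).
$$

Any bound below 1 on $\operatorname{err}(x)$ also bounds the untruncated $\ell_2$ and $\ell_\infty$ errors.

### 3.3 Assumptions

When $P_\theta(z)>0$, let $g_\theta(z)$ be the conditional probability that task $\theta$ emits $o^{\text{delim}}$ right after $z$. Otherwise set $g_\theta(z)=1$.

**Assumption 1** (Delimiter Tokens). Each state of $\mathcal S_\theta$ that can emit $o^{\text{delim}}$ moves to $s_\theta$ with probability one. Moreover, $g_\theta\ge\gamma$ for some $\gamma>0$.

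**Remark:** these are the delimiter and regularity conditions of Han et al. in the form their proof uses, with $\gamma=\epsilon_r\epsilon_d$. By the Markov property, they give

$$
\pi_n(\theta)\propto\pi_\theta\prod_{i=1}^nP_\theta(z_i)g_\theta(z_i),\qquad
\bar P_n=\sum_\theta\pi_n(\theta)P_\theta,\qquad
\mathbf y^B(x)=\frac{\bar P_n(x,\cdot)}{\sum_y\bar P_n(x,y)},\tag{4}
$$

where $\pi_n$ is the posterior over tasks. We measure its remaining uncertainty by

$$
\tau_n=\sum_\theta\pi_n(\theta)\,\|P_\theta-P_\star\|_1 .
$$

Either one of the next two assumptions makes $\tau_n$ small.

**Assumption 2** (Task Distinguishability). $D_{KL}(P_\star\|P_\theta)>\ln(1/\gamma)$ for all $\theta\ne\theta^\star$.

**Remark:** this follows from the separation condition of Han et al.

**Assumption 3** (Neutral Delimiters). For each $z$, all tasks with $P_\theta(z)>0$ have the same $g_\theta(z)$.

**Remark:** here tasks may be arbitrarily close, and $\gamma$ arbitrarily small.

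## 4 Theoretical Analysis

### 4.1 Explaining ICL as Cosine Kernel Regression

The idea is to estimate the joint law $P_\star(x,\cdot)$ in the numerator of (1), and the marginal $p_\star(x)$ in the denominator. By (3), both lie in an $r$-dimensional function space that is the same for all tasks. One reproducing kernel for this space therefore serves every task.

By Lemma 1 in the appendix, there is a matrix $W\in\mathbb R^{r\times d}$, injective on the span of the belief states, such that

$$
\mathbb E_{x\sim\text{pre-training}}\left[\frac{Wb(x)b(x)^\top W^\top}{\|Wb(x)\|_2}\right]=I_r.\tag{5}
$$

**Theorem 1.** *Suppose Assumption 1 holds, and use in (1) the kernel*

$$
\mathcal K(x,x')=\frac{\langle Wb(x),Wb(x')\rangle}{\|Wb(x)\|_2\,\|Wb(x')\|_2}.\tag{6}
$$

*The following hold for every task $\theta^\star$ and every $n\ge1$, where $x$ ranges over the support of $p_\star$.*

*(a) The mean similarity $\mathbb E\,\mathcal K(x,x_1)$ is positive. Its reciprocal $\kappa(x)$ satisfies $\mathbb E\,\kappa(x_{\rm test})\le r$, and there is no asymptotic bias:*

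$$
\frac{\mathbb E[\mathbf e(y_1)\mathcal K(x,x_1)]}{\mathbb E[\mathcal K(x,x_1)]}=f_\star(x).
$$

*(b) Let $\delta\in(0,1)$ and $\zeta=(1+\sqrt{2\ln(1/\delta)})/\sqrt n$. With probability at least $1-\delta$ over the demonstrations,*

$$
\operatorname{err}(x)\le3\kappa(x)(\zeta+\tau_n)\ \text{ for all }x,
\qquad
\sum_xp_\star(x)\operatorname{err}(x)\le3\sqrt r\,\zeta+3\tau_n .
$$

*(c) $\mathbb E\operatorname{err}(x_{\rm test})\le3\sqrt{r/n}+3\,\mathbb E\tau_n$.*

*(d) Under Assumption 2, $\mathbb E\tau_n\le2k\lambda^n/\pi_\star$ for some $\lambda<1$ independent of $n$. Under Assumption 3,*

$$
\mathbb E\tau_n\le2\sqrt{\frac{2+\ln(k/\pi_\star)}{n}}.
$$

To compare with (2), take Assumptions 1 and 2 and apply Markov's inequality to $\tau_n$. Once $n$ exceeds a model-dependent multiple of $\ln(2/\delta)$, we obtain, with probability $1-\delta$,

$$
\max_{x:\,p_\star(x)>0}\|\hat{\mathbf y}(x)-\mathbf y^B(x)\|_2=O\Big(\sqrt{\tfrac1n\ln\tfrac2\delta}\Big).
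$$

As in (2), the implied constant depends on the model. Both $\eta^2\epsilon_\theta$ and $\ln m$ have disappeared. After averaging over the test input, the sampling error depends on the model only through $r$.

The predictor is one normalized linear attention head. Its queries and keys are the unit vectors along $Wb(x)$, and its values are the labels. Such features are plausible for earlier layers to supply, since belief states have been found to be linearly represented in trained Transformers (Shai et al., 2024).

### 4.2 Insights Provided by the Explanation

**Similar Samples.** The bound at $x$ is inversely proportional to the mean similarity between $x$ and a demonstration. A test input that is atypical for the task may need more demonstrations, but its prediction still has the correct limit.

**Bias from Pre-training Data.** Bias can reappear for tasks outside the pre-training model. Let $\mathcal V$ be the space of real arrays $P(x,y)$ such that, for each $y$, $P(x,y)$ is a linear function of $\alpha(x)$.

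**Proposition 1.** *Let the demonstrations and the test input come from any law $Q$ on $\mathcal X\times\mathcal O$, with label distribution $f_Q$. The kernel (6) satisfies*

$$
\mathbb E\operatorname{dist}\big(\hat{\mathbf y}(x_{\rm test}),f_Q(x_{\rm test})\big)\le3\sqrt{r/n}+3(1+\sqrt r)\inf_{P\in\mathcal V}\|Q-P\|_1 .
$$

**Label Format.** The last term is zero for every pre-training task, every mixture of them and every relabeling of them. The kernel regression therefore follows a permuted label set at the same rate as the original one.

## 5 Optimality Analysis

We now examine whether Theorem 1 can be improved, through four questions. Call a model *regular* if it has a uniform prior and satisfies Assumptions 1 and 3.

All our examples use one construction. Given a finite set $G$ and a law $P_\theta$ on $G\times\{\pm1\}$, build six states as follows.

- The state $s_\theta$ emits a marker $\#$, and moves to $(y,\text{input})$ with probability $P_\theta(Y=y)$.
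- The state $(y,\text{input})$ emits $x\sim P_\theta(\cdot\mid y)$, and moves to $(y,\text{label})$.
- The state $(y,\text{label})$ emits $y$, and moves to a state that emits $o^{\text{delim}}$ and returns to $s_\theta$.

Here $l=2$, and we identify $(\#,x)$ with $x$. Any $k$ distinct laws thus give a regular model with $6k$ states and $\gamma=1$, which also satisfies Assumption 2.

### 5.1 Is a New Kernel Needed?

Han et al. use $\operatorname{vec}(T_x)^\top\Sigma^{-1}\operatorname{vec}(T_{x'})$. We read $\Sigma$ as the second-moment matrix, as their proof does, and invert it on its range.

Take a single task, so that $\epsilon_\theta=0$, with

$$
P(1,\cdot)=(\tfrac14,0),\qquad P(2,\cdot)=(0,\tfrac14),\qquad P(3,\cdot)=(\tfrac14,\tfrac14).
$$

The only entries of $T_x$ that can be nonzero are the two numbers $P(x,\cdot)$. On these coordinates $\Sigma\propto\left(\begin{smallmatrix}3&2\\2&3\end{smallmatrix}\right)$, so the kernel values at $x=1$ are proportional to $(3,-2,1)$. Then $\hat{\mathbf y}(1)\to(\frac43,-\frac13)$, whereas $\mathbf y^B(1)=(1,0)$.

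On this reading, that kernel is biased even when the first term of (2) vanishes. The reason is that the joint law is linear in $T_x$, while the conditional law need not be. Our proofs do not use (2).

### 5.2 Can Another Kernel Use Fewer Demonstrations?

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon,\delta\le c$ and $d\ge C\ln(1/\delta)$. There is a regular model with at most $d$ states and two labels, satisfying Assumption 2, such that whenever*

$$
32\ln\frac d{\epsilon\delta}<n\le\frac{c\,d}{\epsilon^2\delta^2},
$$

*every kernel has a task on which*

$$
\Pr\big(\|\hat{\mathbf y}(x_{\rm test})-\mathbf y^B(x_{\rm test})\|_\infty>\epsilon\big)>\delta.\tag{7}
$$

*The kernel may be asymmetric, of any rank, and dependent on $n$. The conclusion also holds if the denominator of (1) is replaced by any function of the inputs.*

Let $n^\star(d,\epsilon,\delta)$ be the least $n_0$ with the following property: for every regular model with at most $d$ states and every $n\ge n_0$, some kernel makes the probability in (7) at most $\delta$ on all tasks.

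**Corollary 1.** *For $0<\epsilon,\delta\le c$ and $d\ge C\ln(1/\delta)$,*

$$
\frac{c\,d}{\epsilon^2\delta^2}\le n^\star(d,\epsilon,\delta)\le\Big\lceil\frac{144\,d}{\epsilon^2\delta^2}\Big\rceil .
$$

*The cosine kernel (6) attains the upper bound.*

Taking $\delta=c$ and $\epsilon=\sqrt{d/(cn)}$ in Theorem 2 shows that the mean error $\sqrt{d/n}$ is also optimal, for large $d$ and $n\ge d/c^3$.

The two sources of randomness have different costs. Confidence over the demonstrations costs $\ln(1/\delta)$, by Theorem 1(b), while confidence over the test input costs $\delta^{-2}$. The hard models have $m=O(d/\delta)$ tokens. Hence no bound $\operatorname{poly}(d,\ln(m/\delta))/\sqrt n$ can hold for all models with probability $1-\delta$ over the whole prompt.

### 5.3 What Happens with Very Few States?

**Proposition 2.** *For all $\epsilon,\delta\in(0,1)$ and all integers $d,t\ge1$,*

$$
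n^\star(d,\epsilon,\delta)\le\Big\lceil\frac{328\,d\,(t+1)^d(2d/\delta)^{1/t}}{\epsilon^2\delta}\Big\rceil .
$$

If $\delta\to0$ and $d=o(\ln(1/\delta))$, letting $t$ grow slowly gives $n^\star\le\epsilon^{-2}\delta^{-1-o(1)}$. So the condition on $d$ in Theorem 2 has the right order.

### 5.4 Can the Weights Be Nonnegative?

Softmax weights are nonnegative, whereas (6) takes both signs. The familiar curse of dimensionality for local averaging shows that this difference matters.

**Proposition 3.** *For each $k$ there is a regular model with $6k$ states in which, for every $n$, every nonnegative kernel has a task with*

$$
\mathbb E\operatorname{err}(x_{\rm test})\ge\frac12-\sqrt{\frac{\ln(2n)}{2k}}-k2^{-n}.
$$

## 6 Conclusions and Future Work

On an HMM mixture with separated tasks or neutral delimiters, Bayesian ICL converges to a kernel regression with one task-independent cosine kernel. For regular models with $d\gtrsim\ln(1/\delta)$, this kernel has the optimal worst-case sample complexity. It remains to find the exact order of $n^\star$ for smaller $d$, and to determine whether training produces a normalization like (5).

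## 7 Limitations

Our results concern an ideal Bayesian predictor, and we report no experiments on trained LLMs. We assume finitely many tasks, a fixed input length and an exact restart after each delimiter. Theorem 2 concerns kernels of two inputs. It does not cover weights that depend on the labels, or that are recomputed from the whole prompt as in ridge regression. Finally, (1) ignores the order of the demonstrations, so it cannot explain ordering effects.

## A Proofs

Unmarked norms are Euclidean. We use three standard inequalities.

- **McDiarmid (1989).** If changing one of $n$ independent arguments changes $F$ by at most $a$, then $\Pr(F>\mathbb EF+t)\le e^{-2t^2/(na^2)}$.
- **Hoeffding (1963).** The average of $J$ draws without replacement from a population in $[0,1]$ falls at least $t$ below its mean with probability at most $e^{-2Jt^2}$.
- **Paley–Zygmund.** If $Z\ge0$, $0<\mathbb EZ^2<\infty$ and $0<t<1$, then $\Pr(Z\ge t\,\mathbb EZ)\ge(1-t)^2(\mathbb EZ)^2/\mathbb EZ^2$.

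### A.1 Theorem 1 and Proposition 1

**Lemma 1** (Lewis, 1978). *A matrix $W$ as in (5) exists.*

*Proof.* Identify the span of the $\alpha(x)$ with $\mathbb R^r$. On invertible $r\times r$ matrices, consider

$$
\Phi(W)=\sum_x\|W\alpha(x)\|-\ln|\det W|.
$$

The sum is a norm on matrices. Hence $\Phi\to\infty$ when $\|W\|\to\infty$, and also when $W$ approaches a singular matrix. So a minimizer $W$ exists. Differentiating $\Phi((I+tH)W)$ at $t=0$ gives

$$
\sum_x\frac{\langle W\alpha(x),HW\alpha(x)\rangle}{\|W\alpha(x)\|}=\operatorname{tr}H\qquad\text{for all }H.
$$

This is (5), because $x$ has pre-training probability $\|\alpha(x)\|_1$. ∎

**Lemma 2.** *Let $f$ be a probability vector, $p>0$, $\mathbf a$ a vector and $D$ a real number. With the convention $\mathbf a/0=0$,*

$$
p\operatorname{dist}(\mathbf a/D,f)\le\|\mathbf a-pf\|+2|D-p|.
$$

*Proof.* The case $D=0$ is immediate. Otherwise, $p\le|D|+|D-p|$ and $\operatorname{dist}\le1$ show that the left side is at most $\|\mathbf a-Df\|+|D-p|$. Now use the triangle inequality and $\|f\|\le1$. ∎

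**Reproducing identity.** Put $w(x)=\|W\alpha(x)\|$ and $u(x)=W\alpha(x)/w(x)$. Then $\mathcal K(x,x')=\langle u(x),u(x')\rangle$, and (5) gives

$$
\sum_xw(x)u(x)u(x)^\top=I_r,\qquad\sum_xw(x)=r.\tag{8}
$$

For a real array $Q$, define

$$
M(Q)=\sum_{x,y}Q(x,y)\,\mathbf e(y)u(x)^\top,\qquad v(Q)=\sum_{x,y}Q(x,y)\,u(x),\qquad\Delta(Q)=\|M(Q)\|_F+2\|v(Q)\|.
$$

The map $\Delta$ is a seminorm, and $\Delta(Q)\le3\|Q\|_1$.

If $P\in\mathcal V$, then $P(x,\cdot)=w(x)Au(x)$ for some matrix $A$, and (8) gives $M(P)=A$. Since $v(P)=M(P)^\top\mathbf 1$,

$$
P(x,\cdot)=w(x)M(P)u(x),\qquad\sum_yP(x,y)=w(x)\langle v(P),u(x)\rangle.\tag{9}
$$

By (3), $P_\star\in\mathcal V$. Thus the numerator and denominator in part (a) equal $P_\star(x,\cdot)/w(x)$ and $p_\star(x)/w(x)$. In particular $\kappa=w/p_\star$, whose mean is at most $r$ by (8). This proves (a).

**Sampling error.** Define

$$
\Delta_x(Q)=w(x)\big(\|M(Q)u(x)\|+2|\langle v(Q),u(x)\rangle|\big).
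$$

For any matrix $A$ with $r$ columns, Cauchy–Schwarz and (8) give

$$
\sum_xw(x)\|Au(x)\|\le\sqrt r\Big(\sum_xw(x)\|Au(x)\|^2\Big)^{1/2}=\sqrt r\,\|A\|_F .
$$

Therefore

$$
\Delta_x(Q)\le w(x)\Delta(Q),\qquad\sum_x\Delta_x(Q)\le\sqrt r\,\Delta(Q).\tag{10}
$$

Let $\hat P$ be the empirical law of the demonstrations. Then $\hat{\mathbf y}(x)$ is the ratio of $w(x)M(\hat P)u(x)$ to $w(x)\langle v(\hat P),u(x)\rangle$. Lemma 2 and (9) yield

$$
p_\star(x)\operatorname{dist}(\hat{\mathbf y}(x),f_\star(x))\le\Delta_x(\hat P-P_\star).\tag{11}
$$

Both $M(\hat P)$ and $v(\hat P)$ are averages of $n$ i.i.d. unit vectors in a Euclidean space. Computing second moments gives $\mathbb E\Delta(\hat P-P_\star)\le3/\sqrt n$. Changing one demonstration changes $\Delta(\hat P-P_\star)$ by at most $6/n$. By McDiarmid's inequality,

$$
\Pr\big(\Delta(\hat P-P_\star)\le3\zeta\big)\ge1-\delta.\tag{12}
$$

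**Bayesian prediction.** We have $\bar P_n\in\mathcal V$ and $\|\bar P_n-P_\star\|_1\le\tau_n$. Apply Lemma 2 to (4). Bounding its right side either directly or through (9) and (10) gives

$$
p_\star(x)\operatorname{dist}(\mathbf y^B(x),f_\star(x))\le3\min\big\{\|(\bar P_n-P_\star)(x,\cdot)\|_1,\ w(x)\tau_n\big\}.\tag{13}
$$

The first entry of the minimum sums over $x$ to at most $\tau_n$. Adding (11) and (13), and using (10), we get

$$
\operatorname{err}(x)\le\kappa(x)\big(\Delta(\hat P-P_\star)+3\tau_n\big),\qquad
\sum_xp_\star(x)\operatorname{err}(x)\le\sqrt r\,\Delta(\hat P-P_\star)+3\tau_n.
$$

Part (b) follows from (12), and part (c) by taking expectations.

**Posterior under Assumption 2.** Fix $\theta\neq\theta^\star$ and let $R=P_\theta/(\gamma P_\star)$ on the support of $P_\star$. For $0<t\le1$,

$$
\pi_n(\theta)\le\min\Big\{1,\frac{\pi_\theta}{\pi_\star}\prod_iR(z_i)\Big\}\le\frac1{\pi_\star}\prod_iR(z_i)^t .
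$$

If $R(z_1)=0$ with positive probability, then $\mathbb ER(z_1)^t\to\Pr(R(z_1)>0)<1$ as $t\downarrow0$. Otherwise $\mathbb ER(z_1)^t$ equals 1 at $t=0$, with derivative $\ln(1/\gamma)-D_{KL}(P_\star\|P_\theta)<0$. In both cases some $t$ gives $\lambda_\theta=\mathbb ER(z_1)^t<1$. Sum over $\theta\ne\theta^\star$, use $\|P_\theta-P_\star\|_1\le2$, and take $\lambda=\max_\theta\lambda_\theta$.

**Posterior under Assumption 3.** The factors $g_\theta$ cancel in (4). Let $H_\theta=1-\sum_z\sqrt{P_\theta(z)P_\star(z)}$. Using $\min\{1,a\}\le\sqrt a$ as above,

$$
\mathbb E\pi_n(\theta)\le\sqrt{\pi_\theta/\pi_\star}\,(1-H_\theta)^n\le\sqrt{\pi_\theta/\pi_\star}\;e^{-nH_\theta}.\tag{14}
$$

Since $\sum_\theta\sqrt{\pi_\theta}\le\sqrt k$, we have $\mathbb E\pi_n\{\theta:H_\theta>t\}\le\min\{1,\sqrt{k/\pi_\star}\,e^{-nt}\}$. Integrating over $t\ge0$,

$$
\mathbb E\sum_\theta\pi_n(\theta)H_\theta\le\frac{2+\ln(k/\pi_\star)}{2n}.\tag{15}
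$$

Cauchy–Schwarz gives $\|P_\theta-P_\star\|_1\le2\sqrt{2H_\theta}$, and Jensen's inequality completes (d). ∎

**Proof of Proposition 1.** Let $q$ be the input marginal of $Q$, and let $P\in\mathcal V$. By Lemma 2 and (9),

$$
q(x)\operatorname{dist}(\hat{\mathbf y}(x),f_Q(x))\le\Delta_x(\hat P-P)+3\|(P-Q)(x,\cdot)\|_1 .
$$

Sum over $x$ using (10). Then use $\Delta(\hat P-P)\le\Delta(\hat P-Q)+3\|Q-P\|_1$ and $\mathbb E\Delta(\hat P-Q)\le3/\sqrt n$. ∎

### A.2 Theorem 2 and Corollary 1

Each task will have informative labels on a set of small probability $\rho$, and fair coin labels elsewhere. These sets overlap in such a way that a kernel cannot avoid the coin labels.

**Construction.** Put $J=\lfloor d/12\rfloor$ and $\rho=2160\,\delta$. Let $G=\mathbb F_2^q$ have size $N$, where $J/\rho\le N<2J/\rho$. For small $c$ and large $C$,

$$
\rho\le1/400,\qquad J\ge d/24,\qquad J\ge8\ln N.
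$$

Write $\chi_a(x)=(-1)^{a\cdot x}$, and $\langle h\rangle$ for the uniform average of a function $h$ on $G$.

Choose distinct nonzero $a_1,\dots,a_J\in G$ such that

$$
\#\{j:a_j\cdot x=1\}\ge J/4\qquad\text{for every }x\ne0.\tag{16}
$$

They exist: if they are sampled without replacement from $G\setminus\{0\}$, Hoeffding's inequality bounds the failure probability by $(N-1)e^{-J/8}<1$. Next choose $a'_1,\dots,a'_J$ so that the pairs $\{a_j',a_j'+a_j\}$ are disjoint. This can be done greedily, since step $j$ excludes at most $4(j-1)<N$ values.

There are $k=2J$ tasks $\theta=(j,\sigma)$, with $\sigma=\pm1$. Let $A_\theta=\{x:\chi_{a_j}(x)=\sigma\}$, and define

$$
p_\theta(x)=\begin{cases}2\rho/N,&x\in A_\theta,\\2(1-\rho)/N,&x\notin A_\theta,\end{cases}
\qquad
\mu_\theta(x)=\mathbb E_\theta[y\mid x]=\tfrac12\chi_{a'_j}(x)\mathbf 1_{A_\theta}(x).
$$

The construction of Section 5 realizes these tasks with $12J\le d$ states. We have $\mu_{(j,\sigma)}=\frac14(\chi_{a'_j}+\sigma\chi_{a'_j+a_j})$. So these functions are orthogonal for distinct $j$, and $\langle\mu_\theta^2\rangle=1/8$.

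**Step 1: the Bayesian predictor is accurate.** For $\theta\ne\theta^\star$ we have $p_\star(A_\star)=\rho$ and $p_\theta(A_\star)\ge1/2$. Hence $\|P_\theta-P_\star\|_1\ge1/2$ and $H_\theta\ge1/32$. By (13), (14) and Markov's inequality,

$$
\Pr\big(\|\mathbf y^B(x_{\rm test})-f_\star(x_{\rm test})\|_\infty>\epsilon\big)\le\frac{6k\,e^{-n/32}}\epsilon<\delta,\tag{17}
$$

because $6k\le d$ and $n>32\ln(d/(\epsilon\delta))$.

**Step 2: every kernel has a small signal-to-noise ratio.** Draw the test task $\theta$ uniformly. The event $x_{\rm test}\in A_\theta$ has probability $\rho$. Condition on this event and on $x_{\rm test}=x$. Then $\theta$ is uniform on the $J$ tasks $\theta_j=(j,\chi_{a_j}(x))$, and given $\theta$ the demonstrations are i.i.d. from $P_\theta$. Put

$$
h=K(x,\cdot),\qquad F=\sum_ih(x_i)\mu_\theta(x_i),\qquad V=\Big(\sum_ih(x_i)^2\Big)^{1/2},
$$

and let $\Lambda=n\rho^2/J$ and $L=33\sqrt{1+\Lambda}$. We claim that

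$$
\Pr(|F|\le LV)\ge1/60.\tag{18}
$$

Write $F=F_0+F_1$, where $F_0$ collects the $n_x$ demonstrations with $x_i=x$. We have $|F_0|\le\frac12\sqrt{n_x}\,V$ and $\mathbb En_x=2n\rho/N\le2\Lambda$. By Markov's inequality,

$$
|F_0|\le10\sqrt\Lambda\,V\quad\text{except with probability }1/200.\tag{19}
$$

Let $h_1$ equal $h$ away from $x$, with $h_1(x)=0$. Suppose first that $h_1$ is nonzero on at most $N/n$ points. Then, except with probability $2\rho$, no demonstration falls on such a point of $A_\theta$, and so $F_1=0$. Together with (19), this gives (18).

Otherwise, by continuity, we can rescale $h$ so that $\langle\min\{h_1^2,1\}\rangle=1/n$. Rescaling does not affect (18). Let $\bar h$ be $h_1$ clipped to $[-1,1]$, so that $\langle\bar h^2\rangle=1/n$. At most $N/n$ points are clipped. Hence

$$
F_1=\bar F:=\sum_i\bar h(x_i)\mu_\theta(x_i)\quad\text{except with probability }2\rho\le1/200.\tag{20}
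$$

Given $\theta$, each summand of $\bar F$ has mean $2\rho\langle\bar h\mu_\theta\rangle$ and second moment at most $\rho/(2n)$. Bessel's inequality gives $\sum_j\langle\bar h\mu_{\theta_j}\rangle^2\le1/(8n)$. Therefore

$$
\mathbb E\bar F^2\le\frac\rho2+\frac{4n^2\rho^2}{8nJ}=\frac{\rho+\Lambda}2,
$$

and by Markov's inequality,

$$
|\bar F|\le10\sqrt{1+\Lambda}\quad\text{except with probability }1/200.\tag{21}
$$

It remains to bound $V$ from below. Let $Z=\sum_i\bar h(x_i)^2\le V^2$. By (16), each $x'\ne x$ lies outside $A_{\theta_j}$ for at least $J/4$ values of $j$. Hence

$$
\mathbb EZ\ge n\cdot\tfrac14\cdot2(1-\rho)\langle\bar h^2\rangle\ge\tfrac25 .
$$

Given $\theta$, $Z$ is a sum of independent variables in $[0,1]$. Its conditional mean is at most 2, since $p_\theta\le2/N$. Thus $\mathbb E[Z^2\mid\theta]\le3\,\mathbb E[Z\mid\theta]$. Paley–Zygmund now gives

$$
\Pr(V^2\ge1/5)\ge\mathbb EZ/12\ge1/30.
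$$

This event and those of (19)–(21) hold together with probability at least $\frac1{30}-\frac3{200}>\frac1{60}$. On their intersection,

$$
|F|\le10\sqrt\Lambda\,V+10\sqrt5\sqrt{1+\Lambda}\,V\le LV,
$$

which proves (18).

**Step 3: a small ratio forces an error.** Condition further on $\theta$ and on inputs $x_1,\dots,x_n$ for which $|F|\le LV$. Whatever the denominator, $\hat{\mathbf y}(x)=\beta\sum_ih(x_i)\mathbf e(y_i)$ for a number $\beta$ that is now fixed. Let

$$
\xi=\beta\sum_ih(x_i)y_i-\mu_\theta(x).
$$

This is the difference of the two label coordinates of $\hat{\mathbf y}(x)-f_\theta(x)$. So $\|\hat{\mathbf y}(x)-f_\theta(x)\|_\infty\ge|\xi|/2$.

The labels are independent, with variances at least $3/4$. Hence

$$
\mathbb E\xi^2\ge(\beta F-\mu_\theta(x))^2+\tfrac34\beta^2V^2\ge\frac3{64L^2}.
$$

For the last inequality, recall that $|\mu_\theta(x)|=1/2$. If $|\beta F|\le1/4$, the first term is at least $1/16$. Otherwise $|\beta|V\ge1/(4L)$.

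A sign with mean $\mu\in[-\frac12,\frac12]$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$. By independence, $\mathbb E(\xi-\mathbb E\xi)^4\le3(\operatorname{Var}\xi)^2$. Minkowski's inequality and Cauchy–Schwarz then give

$$
\mathbb E\xi^4\le\big(|\mathbb E\xi|+3^{1/4}\sqrt{\operatorname{Var}\xi}\big)^4\le(1+\sqrt3)^2(\mathbb E\xi^2)^2\le8(\mathbb E\xi^2)^2 .
$$

Paley–Zygmund for $\xi^2$ with $t=1/3$ yields $\Pr(|\xi|\ge1/(8L))\ge1/18$.

**Step 4: conclusion.** Removing the conditioning,

$$
\Pr\Big(\|\hat{\mathbf y}(x_{\rm test})-f_\theta(x_{\rm test})\|_\infty\ge\frac1{16L}\Big)\ge\frac{\rho}{60\cdot18}=2\delta .
$$

The same bound therefore holds for at least one fixed task. The upper limit on $n$ gives $\epsilon^2(1+\Lambda)\le c^2+24\cdot2160^2c$, so $1/(16L)>2\epsilon$ for small $c$. Combining this with (17) proves (7). ∎

**Proof of Corollary 1.** In a regular model, $2+\ln(k/\pi_\star)=2+2\ln k\le2d$. Theorem 1(c) and (d) give

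$$
\mathbb E\operatorname{err}(x_{\rm test})\le(3+6\sqrt2)\sqrt{d/n}\le12\sqrt{d/n},
$$

and Markov's inequality gives the upper bound. For the lower bound, apply Theorem 2 with $n=\lfloor cd/(\epsilon\delta)^2\rfloor$. This $n$ is at least $d/(c\epsilon\delta)-1$, which exceeds $32\ln(d/(\epsilon\delta))$ when $c\le1/33$. ∎

### A.3 Proposition 2

Keep $w$ and $u$ from Appendix A.1. Let $\kappa_\theta=w/p_\theta$, which takes values in $[1,\infty]$ by (9). Put $R=(2d/\delta)^{1/t}$, and split $[1,\infty]$ into the intervals

$$
[1,R),\ \dots,\ [R^{t-1},R^t),\ [R^t,\infty].
$$

Place two inputs in the same cell if, for every $\theta$, their values of $\kappa_\theta$ lie in the same interval. There are at most $(t+1)^d$ cells.

For a cell $\mathcal C$, let $\Sigma_{\mathcal C}=\sum_{x\in\mathcal C}w(x)u(x)u(x)^\top$, with pseudoinverse $\Sigma_{\mathcal C}^+$. Define $K(x,x')=u(x)^\top\Sigma_{\mathcal C}^+u(x')$ for $x,x'\in\mathcal C$, and $K=0$ between cells. For $x\in\mathcal C$, the vector $u(x)$ lies in the range of $\Sigma_{\mathcal C}$. With (9), this gives

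$$
w(x)\,\mathbb E[\mathbf e(y_1)K(x,x_1)]=P_\star(x,\cdot),\qquad
\sum_{x'}w(x')K(x,x')^2=K(x,x),\qquad
\sum_{x\in\mathcal C}w(x)K(x,x)\le d.
$$

By Theorem 1(a) and Markov's inequality, $\Pr(\kappa_\star(x_{\rm test})\ge R^t)\le\delta/2$. Fix $x$ with $\kappa_\star(x)<R^t$. Every $x'$ in its cell satisfies $p_\star(x')\le Rw(x')/\kappa_\star(x)$, so $\mathbb EK(x,x_1)^2\le RK(x,x)/\kappa_\star(x)$. Lemma 2 and Minkowski's inequality give

$$
p_\star(x)\,\mathbb E\operatorname{dist}(\hat{\mathbf y}(x),f_\star(x))^2\le\frac{9w(x)^2\,\mathbb EK(x,x_1)^2}{n\,p_\star(x)}\le\frac{9Rw(x)K(x,x)}n .
$$

The sum over all such $x$ is at most $9Rd(t+1)^d/n$.

For the Bayesian prediction, let $a$ and $a'$ be the entrywise square roots of $P_\star(x,\cdot)$ and $\bar P_n(x,\cdot)$. Then

$$
\|\mathbf y^B(x)-f_\star(x)\|\le2\Big\|\frac{a'}{\|a'\|}-\frac a{\|a\|}\Big\|\le\frac{4\|a'-a\|}{\sqrt{p_\star(x)}} .
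$$

Square this and average over $x\sim p_\star$. Concavity of the square root and (15) give

$$
\mathbb E\|\mathbf y^B(x_{\rm test})-f_\star(x_{\rm test})\|^2\le32\,\mathbb E\sum_\theta\pi_n(\theta)H_\theta\le\frac{32d}n .
$$

Apply Markov's inequality to both squared errors at level $\epsilon^2/4$. The probability in (7) is then at most

$$
\frac\delta2+\frac{164\,Rd(t+1)^d}{n\epsilon^2},
$$

which is at most $\delta$ once $n$ reaches the stated bound. ∎

### A.4 Proposition 3

Let the input be uniform on $G=\{\pm1\}^k$ for all tasks, and let the label in task $j$ be the coordinate $x^{(j)}$. A nonnegative kernel gives weights $\omega_i\ge0$ with $\sum_i\omega_i\le1$. These depend only on the inputs, which we couple to be the same for all tasks.

Taking the difference of the two label coordinates, we get in task $j$

$$
\operatorname{dist}\big(\hat{\mathbf y}(x_{\rm test}),f_j(x_{\rm test})\big)\ge\frac12\Big(1-x_{\rm test}^{(j)}\sum_i\omega_ix_i^{(j)}\Big).
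$$

The average of the right side over $j$ is at least $\frac12-\frac1{2k}\max_i|\langle x_{\rm test},x_i\rangle|$. Each inner product is a sum of $k$ independent signs. So for every $t>0$, Jensen's inequality bounds the expected maximum by $\ln(2n)/t+tk/2$, and the best $t$ gives $\sqrt{2k\ln(2n)}$.

Finally, $\mathbf y^B=f_j$ unless some other task agrees with all $n$ labels, which has probability at most $k2^{-n}$. Subtracting this probability proves the bound on average over $j$, and hence for some task. ∎
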